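# Metropolis–Hastings by ballot: Delayed Acceptance and the price of unanimity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Delayed Acceptance, each of the $d$ factors of a Metropolis–Hastings ratio votes yes or no, and the chain moves only if the vote is unanimous. We ask which other voting rules preserve the target exactly, and how efficient they can be. With two possible ballots, unanimity is unavoidable and Delayed Acceptance is optimal. With three there is an exact majority rule, and every exact rule is dominated by one that applies Metropolis–Hastings to randomly rounded factors. For Gaussian log-factors we find the order of the best expected squared jump distance for every number of ballots. It is $1/d$ with two ballots, $1/\log d$ with three, $1/\sqrt{\log d}$ with four, $1/\log\log d$ with five, and so on. Keeping a fixed fraction of the efficiency of Metropolis–Hastings takes $2\log^* d+O(1)$ ballots. If the voters share a random seed, two ballots still give order $1/d$, while three give order one.

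**Keywords:** Delayed Acceptance, factorised Metropolis filter, detailed balance, stochastic rounding, optimal scaling, distributed MCMC

## 1. Introduction

When the target $\pi$ of a Metropolis–Hastings algorithm is a product of many terms, such as likelihoods of blocks of data held on different machines, the acceptance step must pool information from all of them. Delayed Acceptance, in the general form of Banterle et al. (2015), pools very little. For a proposal density $q$, it writes

$$
r(x,y):=\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}=\prod_{k=1}^d\rho_k(x,y),\qquad \rho_k(y,x)=\rho_k(x,y)^{-1},
$$

and accepts with probability $\prod_k\{1\wedge\rho_k(x,y)\}$. Each factor thus casts a random ballot, yes or no, and a proposal needs every vote.

The device goes back to Ceperley (1995) and Christen and Fox (2005), and physicists know it as the factorised Metropolis filter (Michel et al., 2014). Its weakness is also known. Banterle et al. (2015) see the acceptance rate fall as the factorisation is refined, and Cornish et al. (2019) explain why the steps must then shrink. The remedies in those papers either keep unanimity and change the factors, by clipping or by control variates, or go back to multiplying real numbers.

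We ask instead whether unanimity itself can be given up. Could a majority decide, with the target still preserved exactly? The answer depends on the number $m$ of different ballots available to a voter.

For $m=2$, every exact rule is a unanimity rule, and Delayed Acceptance dominates all those that treat a move and its reverse alike. For $m=3$, a majority can decide. Each factor votes aye, no or veto, and in the absence of a veto the move is accepted with probability

$$
1\wedge\exp\{M(\#\text{ayes}-\#\text{noes})\},\tag{1}
$$

where $M>0$ is a tuning parameter. This is one case of a simple principle: Metropolis–Hastings remains exact if each factor is rounded at random to a grid.

Our main result gives the best efficiency of *any* exact voting rule in the Gaussian setting of optimal scaling theory, on a scale where Metropolis–Hastings reaches $\gamma\approx1.33$.

| Ballots $m$ | Best efficiency |
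|---|---|
| $2$ | $\sim 8\pi e^{-2}/d$ |
| $3$ | $\sim\gamma/\log d$ |
| $4$ | $\asymp1/\sqrt{\log d}$ |
| $5$ | $\asymp1/\log\log d$ |
| $6$ | $\asymp1/\sqrt{\log\log d}$ |
| $2\log^*d+O(1)$ | any fixed fraction of $\gamma$ |

The upper and lower bounds match up to constants that depend on neither $m$ nor $d$. To our knowledge, the question has not been studied before. The resource we count is what each factor reports, rather than the number of factors evaluated.

Section 2 validates the rounding rules, compares them with Metropolis–Hastings and shows that nothing improves on them when $m\le3$. Section 3 establishes the table and treats voters who share a random seed. Section 4 relates the results to other methods, and Section 5 concludes.

## 2. Validity and structure of voting rules

### 2.1 Voting rules

Write $\rho=(\rho_1,\dots,\rho_d)\in(0,\infty)^d$, $r=\prod_k\rho_k$, and $1/\rho$ for the vector of reciprocals.

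In a *voting rule with $m$ ballots*, voter $k$ draws $J_k\in\{0,\dots,m-1\}$ from a Markov kernel $p_k(\cdot\mid\rho_k)$, independently of the others. The move is then accepted with probability $f(J_1,\dots,J_d)$, where $f$ is any function with values in $[0,1]$. We identify the rule with its acceptance probability

$$
A(\rho)=\sum_j f(j)\prod_{k=1}^d p_k(j_k\mid\rho_k).\tag{2}
$$

The rule is *valid* if there is a rule $A'$ with $m$ ballots, used for the reverse move, such that

$$
A(\rho)=r\,A'(1/\rho)\qquad\text{for all }\rho\in(0,\infty)^d.\tag{3}
$$

It is *symmetric* if one can take $A'=A$. Equation (3) is detailed balance, required whatever values the factors turn out to have. The pair $(A,A')$ may depend on $(x,y)$. A valid rule satisfies $A\le1\wedge r$, and this alone has a strong consequence.

**Lemma 1.** *If $A\le r$, every voter has a veto, that is, a ballot after which the move is rejected with probability one.*

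*Proof.* Fix $k$. Let $F_j$ be the acceptance probability when $J_k$ is set to $j$, a function of the other factors. Choose a sequence $\rho_k\to0$ along which one ballot $j$ has probability at least $1/m$. For any values of the other factors, $F_j/m\le A\le r\to0$. Hence $F_j\equiv0$. ∎

We label this ballot $0$. Only the terms with all $j_k\ge1$ then contribute to (2).

### 2.2 Validation of random rounding

A *grid* is a non-empty set $\mathsf G\subset(0,\infty)$ with finitely many points in each compact subinterval. The *rounding* $\hat t$ of $t>0$ is the following random variable.

- If $t$ lies between consecutive points $u<v$ of $\mathsf G\cup\{0\}$, then $\hat t\in\{u,v\}$ and $\mathbb E\hat t=t$.
- If $t$ exceeds every point of $\mathsf G$, then $\hat t=\max\mathsf G$.

> **Algorithm 1 (Rounding rule).** Given grids $\mathsf G_1,\dots,\mathsf G_d$ and the state $x$:
>
> 1. Draw $y\sim q(x,\cdot)$.
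> 2. For each $k$, independently round $\rho_k(x,y)$ on $\mathsf G_k$. If some $\hat\rho_k=0$, stop and keep $x$.
> 3. Move to $y$ with probability $1\wedge\prod_k\hat\rho_k$, and otherwise keep $x$.

Denote its acceptance probability by $A_{\mathsf G}(\rho)=\mathbb E[1\wedge\prod_k\hat\rho_k]$. Grids of $m-1$ points give a rule with $m$ ballots. The grid $\{1\}$ gives Delayed Acceptance, and $\{e^{-M},e^M\}$ gives the majority rule (1).

**Proposition 1.** *For any grids, $A_{\mathsf G}(\rho)=rA_{1/\mathsf G}(1/\rho)$. In particular, if $\mathsf G_k=1/\mathsf G_k$ for every $k$, Algorithm 1 is $\pi$-reversible.*

*Proof.* For one grid $\mathsf G$, let $w_v(t)=\mathbb P(\hat t=v)$, and define $w'$ likewise for $1/\mathsf G$. We claim that

$$
v\,w_v(t)=t\,w'_{1/v}(1/t),\qquad v\in\mathsf G.\tag{4}
$$

If $t$ lies between $v$ and a neighbour $u\in\mathsf G$, on either side, then

$$
w'_{1/v}(1/t)=\frac{1/t-1/u}{1/v-1/u}=\frac vt\cdot\frac{t-u}{v-u}=\frac vt\,w_v(t).
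$$

Both sides of (4) equal $t$ if $t<v=\min\mathsf G$, and both equal $v$ if $t>v=\max\mathsf G$. In the remaining cases both vanish. Summing over $v\in\prod_k\mathsf G_k$,

$$
A_{\mathsf G}(\rho)=\sum_v\Big(1\wedge\prod_kv_k^{-1}\Big)\prod_kv_k\,w_{k,v_k}(\rho_k)=r\,A_{1/\mathsf G}(1/\rho).\qquad∎
$$

### 2.3 Comparison with the Metropolis–Hastings kernel

Put $D_{\mathsf G}(s)=(s-s^-)(s^+-s)/8$ if $s$ lies between consecutive points $s^-<s^+$ of $\log\mathsf G$. Otherwise let $D_{\mathsf G}(s)$ be half the distance from $s$ to $\log\mathsf G$.

**Proposition 2.** *With $\Delta=\sum_kD_{\mathsf G_k}(\log\rho_k)$,*

$$
\frac{A_{\mathsf G}(\rho)}{1\wedge r}\ \ge\ 1-\sqrt{1-e^{-2\Delta}}\ \ge\ \tfrac12e^{-2\Delta}.
$$

*Proof.* Let $W\ge0$ satisfy $\mathbb EW\le1$, and put $\mu=\mathbb E[1\wedge W]$. By Cauchy–Schwarz, $(\mathbb E\sqrt W)^2\le\mu\,\mathbb E[1\vee W]\le\mu(2-\mu)$. This gives Le Cam's inequality

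$$
\mathbb E[1\wedge W]\ge1-\{1-(\mathbb E\sqrt W)^2\}^{1/2}\ge\tfrac12(\mathbb E\sqrt W)^2.\tag{5}
$$

Take $W=\prod_k\hat\rho_k/\rho_k$. Since $1\wedge rW\ge(1\wedge r)(1\wedge W)$, it suffices to show that $\mathbb E(\hat t/t)^{1/2}\ge e^{-D_{\mathsf G}(s)}$ for $t=e^s$.

Outside the range of the grid this is an equality. In a cell $[s^-,s^+]$ with midpoint $\bar s$, direct computation gives

$$
\mathbb E(\hat t/t)^{1/2}=\frac{\cosh\{(s-\bar s)/2\}}{\cosh\{(s^+-s^-)/4\}}.
$$

The claim follows because $\log\cosh v-\log\cosh u\le(v^2-u^2)/2$ for $|u|\le v$. ∎

For a symmetric rule, a uniform bound $A_{\mathsf G}\ge\varrho\,(1\wedge r)$ passes to Dirichlet forms. The right spectral gap is then at least $\varrho$ times that of Metropolis–Hastings. Two cases are worth recording.

- If all $|\log\rho_k|\le M$, the majority rule has $\varrho=\frac12e^{-dM^2/4}$. Under this assumption, Proposition 1 of Banterle et al. (2015) gives $e^{-(d-1)M}$ for Delayed Acceptance, whose worst acceptance ratio is $e^{-\lfloor d/2\rfloor M}$. The tolerable size of a log-factor therefore rises from $1/d$ to $1/\sqrt d$.
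- The infinite grid $e^{h\mathbb Z}$ has $\varrho=\frac12e^{-dh^2/16}$, with no assumption on the factors.

### 2.4 All rules with two or three ballots

We first note an extremal property of rounding.

**Lemma 2.** *Let $\varphi$ be concave and non-decreasing on $[0,\infty)$, and let $0\le u<v$ and $t\in[u,v]$. Suppose that $\xi\ge0$ takes no value in $(u,v)$ and that $\mathbb E\xi\le t$. Then $\mathbb E\varphi(\xi)\le\mathbb E\varphi(\xi^*)$, where $\xi^*\in\{u,v\}$ has mean $t$.*

*Proof.* The affine function agreeing with $\varphi$ at $u$ and $v$ is non-decreasing and dominates $\varphi$ outside $(u,v)$. Its value at $t$ is $\mathbb E\varphi(\xi^*)$. ∎

**Proposition 3.**

*(i) If $A$ is a valid rule with $m\in\{2,3\}$ ballots, then $A\le A_{\mathsf G}$ everywhere, for some grids of at most $m-1$ points.*

*(ii) If $A$ is a symmetric rule with two ballots, then $A(\rho)\le\prod_k(1\wedge\rho_k)$.*

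Delayed Acceptance is thus the best symmetric rule with two ballots in the ordering of Peskun (1973) and Tierney (1998), for every target and proposal.

*Proof.* Assume $A\not\equiv0$. Let $p'_k$ be the kernels of $A'$ and put $\bar p_k(j\mid t)=t\,p'_k(j\mid1/t)$. Let $\mathcal W_k$ be the linear span of the functions $\rho_k\mapsto A(\rho)$ obtained by fixing the other factors. Lemma 1 applies to both $A$ and $A'$. By (2) and (3), $\mathcal W_k$ is therefore contained in each of

$$
\operatorname{span}\{p_k(j\mid\cdot):j\ge1\}\quad\text{and}\quad\operatorname{span}\{\bar p_k(j\mid\cdot):j\ge1\}.
$$

Let $K_1$ and $K_2$ be the sets of voters with $\dim\mathcal W_k=1$ and $2$.

*Step 1: envelopes.* For $k\in K_2$, the three spaces coincide, and we set

$$
U_k=p_k(1\mid\cdot)+p_k(2\mid\cdot),\qquad\bar U_k=\bar p_k(1\mid\cdot)+\bar p_k(2\mid\cdot).
$$

For $k\in K_1$, let $U_k\ge0$ span $\mathcal W_k$ with $\sup U_k=1$, and set $\bar U_k=U_k/\sup_t\{U_k(t)/t\}$. The last supremum is finite because $A\le r$. In both cases $U_k,\bar U_k\in\mathcal W_k$, $U_k\le1$ and $\bar U_k(t)\le t$.

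We can write $A=B\prod_{K_1}U_k$, where $B\in\bigotimes_{K_2}\mathcal W_k$ by (2). The vetoes give

$$
A\le\prod_{K_2}U_k,\qquad A\le\prod_{K_1}\rho_k\prod_{K_2}\bar U_k.
$$

Divide the second inequality by $\prod_{K_1}\rho_k$, and take suprema over the factors in $K_1$ in both. The resulting bounds on $B$ say that

$$
A\le\prod_{k=1}^dU_k\ \wedge\ \prod_{k=1}^d\bar U_k.\tag{6}
$$

*Step 2: extreme bases.* For $k\in K_2$, let $\theta_-<\theta_+$ be the infimum and supremum of $p_k(1\mid\cdot)/U_k$ on $\{U_k>0\}$. Define

$$
w_{k,1}=\frac{p_k(1\mid\cdot)-\theta_-U_k}{\theta_+-\theta_-},\qquad w_{k,2}=U_k-w_{k,1}.
$$

For $k\in K_1$, define $w_{k,1}=U_k$. The $w_{k,i}$ are non-negative, sum to $U_k$ and form a basis of $\mathcal W_k$. For each $i$ there is a sequence along which $w_{k,i}/U_k\to1$.

Expand $\bar U_k=\sum_iv_{k,i}w_{k,i}$ and $A=\sum_ic_i\prod_kw_{k,i_k}$. Dividing the first expansion by $U_k$ and passing to the limit along these sequences shows that $v_{k,i}\ge0$. Dividing (6) by $\prod_kU_k$ and doing the same gives $c_i\le1\wedge\prod_kv_{k,i_k}$.

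*Step 3: rounding.* It follows that $A(\rho)\le\mathbb E[1\wedge\prod_k\xi_k]$, where the $\xi_k$ are independent, equal to $v_{k,i}$ with probability $w_{k,i}(\rho_k)$ and to $0$ otherwise. Moreover $\mathbb E\xi_k=\bar U_k(\rho_k)\le\rho_k$.

Let $\mathsf G_k$ consist of the positive $v_{k,i}$, and replace each $\xi_k$ in turn by $\hat\rho_k$. The expectation cannot decrease. This follows from Lemma 2 if $\rho_k\le\max\mathsf G_k$, and from monotonicity otherwise. Part (i) is proved.

For (ii), $K_2$ is empty, so $A=B\prod_kU_k$ with a constant $B\in(0,1]$. Symmetry forces $U_k(t)=\kappa_k\,t\,U_k(1/t)$ for some $\kappa_k>0$. Applying this identity twice gives $\kappa_k=1$, whence $U_k(t)\le1\wedge t$. ∎

**Remark 1.** With two ballots, nothing is gained by letting each voter see the earlier ballots. The argument of Lemma 1 gives the first voter a veto. It then gives the second voter a veto on the only surviving branch, and so on. A single sequence of ballots can lead to acceptance, so the rule has the form (2).

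**Remark 2.** The veto is needed because a factor can be arbitrarily small. If $|\log\rho_k|\le M$ is known in advance, the majority rule never uses it.

### 2.5 Example: Bernoulli factors

Banterle et al. (2015) split a binomial likelihood with 32 successes into $d=100$ Bernoulli terms. Leave the prior aside and consider the move from $x=0.37$ to $y=0.42$, about one posterior standard deviation. There are 32 log-factors equal to $0.1268$ and 68 equal to $-0.0827$.

Metropolis–Hastings accepts with probability $0.21$, and Delayed Acceptance with probability $0.0036$. The majority rule with $M=\log(y/x)$ has $\Delta\approx0.078$. By Proposition 2, it accepts with probability at least $0.12$.

## 3. Optimisation

### 3.1 The measure of efficiency

We now optimise over the rule and the size of the step, in the following setting.

**Condition 1.** For some $\ell>0$, $\log\rho_k=\varepsilon Z_k-\varepsilon^2/2$, where $\varepsilon=\ell/\sqrt d$ and the $Z_k$ are independent standard normal variables.

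The total log-ratio is then $\mathcal N(-\ell^2/2,\ell^2)$, as in Roberts et al. (1997), and it is shared equally among the factors.

The condition holds exactly in the normal location model, with $n$ observations in $d$ equal blocks and a proposal reversible for a proper prior. Draw the data from their marginal distribution and $x$ from the posterior. Given $(x,y)$, the observations are independent $\mathcal N(x,1)$, so Condition 1 holds with $\ell=\sqrt n|y-x|$. As the data vary, $\rho$ covers all of $(0,\infty)^d$, so (3) is what exactness for every dataset requires.

Write $a=\mathbb EA(\rho)$ for the acceptance rate. Our criterion is the expected squared jump distance $\ell^2a$, and we define

$$
\mathbf{Eff}_m(d)=\sup\{\ell^2a:\ \ell>0,\ A\text{ valid with }m\text{ ballots}\}.
$$

Since $A\le1\wedge r\le\sqrt r$,

$$
a\le2\Phi(-\ell/2)\le e^{-\ell^2/8}.\tag{7}
$$

The benchmark is Metropolis–Hastings, with efficiency $\gamma=\max_\ell2\ell^2\Phi(-\ell/2)\approx1.33$. The maximum is reached at $\ell^*\approx2.38$, with acceptance rate $0.234$.

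For a standard normal $Z$, Gaussian changes of measure give

$$
\mathbb E[\sqrt{\rho_k}\,g(\log\rho_k)]=e^{-\varepsilon^2/8}\,\mathbb Eg(\varepsilon Z),\qquad\mathbb E[\rho_k\,g(1/\rho_k)]=\mathbb Eg(\rho_k).\tag{8}
$$

Below, $c$ and $C$ are positive universal constants that may change from line to line. The function $\Psi(t)=\mathbb E(Z-t)_+$ satisfies $ce^{-t^2}\le\Psi(t)\le\frac12e^{-t^2/2}$ for $t\ge0$.

Let $L(x)=1\vee\log x$, let $L_j$ be its $j$-fold iterate, and put $\log^*d=\min\{j\ge1:L_j(d)=1\}$. For $j\ge1$, define

$$
V_{2j+1}=L_j,\qquad V_{2j+2}=\sqrt{L_j}.
$$

These functions are non-decreasing. For $x\ge1$ and $0<b\le1$,

$$
1\le V_m(x)\le\sqrt x,\qquad V_m(x^b)\ge b\,V_m(x).\tag{9}
$$

The last inequality follows by induction from $L(x^b)\ge bL(x)$ and $L(y/b)\le L(y)+\log(1/b)\le L(y)/b$.

### 3.2 Choosing the grid

The grid must reach far into the tails, so that vetoes are rare. It must also be fine near the centre, so that rounding adds little noise. We reconcile the two by spacing the points like a tower of exponentials, a device used for gradient quantisation by Mayekar and Tyagi (2019).

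Put $t_i=2\sqrt{L_i(d)}$. Let $T\ge2$, and let $\mathsf T_0$ be a finite symmetric subset of $[-T,T]$ containing $\pm T$. Set $\mathsf T=\mathsf T_0\cup\{\pm t_i:t_i>T\}$. Write $Z^-\le Z\le Z^+$ for the neighbours of $Z$ in $\mathsf T$, and

$$
\Gamma=\mathbb E\big[(Z-Z^-)(Z^+-Z);\ |Z|\le T\big].
$$

**Lemma 3.** *The rounding rule with all grids equal to $\mathsf G=e^{\varepsilon\mathsf T}$ satisfies*

$$
a\ge2\Phi(-\ell/2)-\Big\{\tfrac14\ell^2(\Gamma+21T^{-3})+\ell e^{-T^2/4}\Big\}^{1/2}.
$$

*Proof.* Proposition 2 gives $(1\wedge r)-A_{\mathsf G}\le\sqrt{2r\Delta}$. By (8) and Jensen's inequality,

$$
2\Phi(-\ell/2)-a\le\{2d\,\mathbb ED_{\mathsf G}(\varepsilon Z)\}^{1/2}=\Big\{\tfrac14\ell^2(\Gamma+\Gamma')+2\ell\sqrt d\,\Psi(T\vee t_1)\Big\}^{1/2},
$$

where $\Gamma'$ is the analogue of $\Gamma$ for the cells outside $[-T,T]$.

On the positive side these cells are $[T\vee t_{i+1},t_i]$ with $t_i>T$. Together with its mirror image, such a cell contributes at most

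$$
2t_i\Psi(t_{i+1})\le t_ie^{-2L_{i+1}(d)}\le t_iL_i(d)^{-2}=16t_i^{-3}.
$$

If $t_i>2$ and $i\ge2$, then $L_{i-1}(d)=e^{L_i(d)}\ge eL_i(d)$. Summing a geometric series gives $\Gamma'\le16T^{-3}/(1-e^{-3/2})\le21T^{-3}$. Finally, $2\Psi(T\vee t_1)\le e^{-t_1^2/4}e^{-T^2/4}\le e^{-T^2/4}/d$. ∎

### 3.3 A bound for all voting rules

For $m\ge4$ we have no analogue of Proposition 3, so the converse needs a different argument. We perturb the law of the factors in a way that the ballots barely register but that makes $r$ very small. The rule keeps accepting, which conflicts with $A\le r$ unless $\ell$ is small.

The first step says that a nearly unbiased report with few values must be noisy.

**Lemma 4.** *Let $m\ge3$ and $0<\delta\le1/6$. If $X$ takes at most $m-1$ values and $\mathbb E|Z-\mathbb E[X\mid Z]|\le\delta$, then $\mathbb EX^2\ge cV_m(1/\delta)$.*

*Proof.* Put $\nu=\mathbb EX^2$, and fix $C_1\ge1$ such that $2/\Psi(t)\le C_1e^{t^2}$ for $t\ge0$. By Jensen's inequality, $\mathbb E(X-t)_+\ge\Psi(t)-\delta$.

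Suppose that $t\ge0$ and $\Psi(t)\ge2\delta$. Then $X$ has a value above $t$. The least such value $t'$ satisfies $\nu/t'\ge\mathbb E(X-t)_+\ge\Psi(t)/2$, so

$$
t<t'\le C_1\nu e^{t^2}.\tag{10}
$$

The same holds for $-X$. The choice $t=0$ is allowed, and it also shows that $\sqrt\nu\ge\Psi(0)/2$.

If $m=2j+1$, put $s_1=\sqrt\nu$, so that $X$ has a value in $[-s_1,s_1]$. If $m=2j+2$, put $s_1=C_1\nu$, so that by (10) it has two values there, one of each sign. In both cases at most $2j-1$ values lie outside this interval. After changing the signs of $X$ and $Z$ if necessary, at most $j-1$ values exceed $s_1$.

Define $s_{i+1}=s_i'$ as long as $\Psi(s_i)\ge2\delta$. The process stops at an index $n\le j$, and there $1/\delta\le C_1e^{s_n^2}$.

Choose a universal $K>4$ with $\log(KC_1^2)\le K-4$, and put $u_i=K\max(1,\nu,s_i^2)$. By (10),

$$
u_{i+1}\le KC_1^2e^{4u_i/K}\le e^{u_i},
$$

and likewise $1/\delta\le e^{u_n}$. Hence $L_j(1/\delta)\le L_n(1/\delta)\le u_1$. Since $\nu$ is bounded below, $u_1\le C\nu$ for odd $m$ and $u_1\le C\nu^2$ for even $m$. ∎

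Duality turns this into the perturbation we need.

**Lemma 5.** *Let $m\ge3$ and $0<\eta\le1/36$. Let $J\in\{0,\dots,m-1\}$ be drawn given $Z$, with $\mathbb P(J=0)\le\eta^2$. Then there is a function $h=h(Z)$ such that*

$$
|h|\le\tfrac12,\qquad\mathbb Eh=0,\qquad\|\mathbb E[h\mid J]\|_2\le\eta,\qquad\mathbb E[Zh]\le-c\,\eta\sqrt{V_m(1/\eta)}.
$$

*Proof.* For $x\in\mathbb R^m$, put

$$
\Omega(x)=\mathbb E\big|Z-\mathbb E[x_J\mid Z]\big|+\eta\|x_J\|_2.
$$

We first show that $\Omega(x)\ge c\eta\sqrt{V_m(1/\eta)}$. Let $N=\|x_J\|_2$, and let $x_*$ be an entry of least modulus among $x_1,\dots,x_{m-1}$. Then $|x_*|\le N/\sqrt{1-\eta^2}\le2N$.

Define $X=x_J$ on $\{J\ne0\}$ and $X=x_*$ on $\{J=0\}$. This variable takes at most $m-1$ values. It satisfies $\|X\|_2\le2N$ and $\mathbb E|X-x_J|\le\eta N+2\eta^2N\le2\eta N$. Therefore

$$
\mathbb E|Z-\mathbb E[X\mid Z]|\le2\Omega(x),\qquad\eta\|X\|_2\le2\Omega(x).
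$$

If $2\Omega(x)\ge\sqrt\eta$, the claim follows from (9). Otherwise it follows from Lemma 4 with $\delta=\sqrt\eta$, together with (9).

Next, $\Omega(x)$ is the maximum, over functions $g=g(Z)$ with $|g|\le1$, of

$$
\mathbb E[gZ]-\mathbb E[g\,x_J]+\eta\|x_J\|_2.
$$

This expression is convex and continuous in $x$. It is affine and weak\* continuous in $g$, which ranges over a weak\* compact convex set. By the minimax theorem (Sion, 1958), the infimum in $x$ and the maximum in $g$ can be exchanged.

For fixed $g$, the infimum is $\mathbb E[gZ]$ if $\|\mathbb E[g\mid J]\|_2\le\eta$, and $-\infty$ otherwise. Some $g$ obeying this constraint thus has $\mathbb E[gZ]=\inf\Omega$. Take $h=-(g-\mathbb Eg)/4$. ∎

**Lemma 6.** *Every rule with $m\ge3$ ballots, $A\le r$ and $a>0$ satisfies*

$$
\ell^2V_m(d)\le C\log^2(e/a).
$$

*Proof.* Put $\lambda=\log(e/a)\ge1$ and $\eta=\sqrt{2\lambda/d}$. By (7), $\ell^2\le8\lambda$. If $\eta>d^{-1/4}/36$, then $V_m(d)\le\sqrt d\le C\lambda$ and we are done. Assume the contrary. Then $V_m(1/\eta)\ge V_m(d)/4$ and $\varepsilon^2\le4\eta^2\le1$.

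By Lemma 1, $a\le\prod_k\mathbb P(J_k\ne0)$, so $\sum_k\mathbb P(J_k=0)\le\lambda$. At least $d/2$ voters therefore have $\mathbb P(J_k=0)\le\eta^2$. Take $h_k$ from Lemma 5 for these voters, and $h_k=0$ for the others. Let $\mathbb E_h$ denote expectation after the law of each $Z_k$ is multiplied by $1+h_k$.

The likelihood ratio of the ballots under this change is $\Lambda=\prod_k(1+\mathbb E[h_k\mid J_k])$. Since $(1+u)^{-1}\le1-u+2u^2$ for $u\ge-1/2$, we have $\mathbb E\Lambda^{-1}\le e^{2d\eta^2}=e^{4\lambda}$. By Cauchy–Schwarz, $a^2\le\mathbb E[f\Lambda]\,\mathbb E\Lambda^{-1}$, so

$$
\mathbb E_hA=\mathbb E[f\Lambda]\ge e^{-6\lambda}.
$$

On the other hand, $\mathbb E(\rho_k-1-\varepsilon Z_k)^2=e^{\varepsilon^2}-1-\varepsilon^2\le\varepsilon^4$. Hence $\mathbb E[h_k\rho_k]\le\varepsilon\mathbb E[h_kZ_k]+\varepsilon^2/2$. Using $d\varepsilon\eta=\ell\sqrt{2\lambda}$, we obtain

$$
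\mathbb E_hA\le\mathbb E_hr=\prod_k(1+\mathbb E[h_k\rho_k])\le\exp\Big\{-c\,\ell\sqrt{\lambda V_m(d)}+\ell^2/2\Big\}.
$$

The two bounds give $c\ell\sqrt{\lambda V_m(d)}\le10\lambda$, so $\ell^2V_m(d)\le C\lambda\le C\lambda^2$. ∎

### 3.4 The value of each additional ballot

We can now prove the main result.

**Proposition 4.** *There are universal constants $c,C>0$ such that, for all $m\ge3$ and $d\ge1$,*

$$
\frac c{V_m(d)}\le\mathbf{Eff}_m(d)\le\frac C{V_m(d)}.
$$

*A symmetric rounding rule achieves the lower bound. For each $\theta\in(0,1)$, the least $m$ with $\mathbf{Eff}_m(d)\ge\theta\gamma$ is $2\log^*d+O(1)$, with an error bounded in terms of $\theta$ alone.*

*Proof.* The upper bound follows from Lemma 6, since $a\log^2(e/a)$ is bounded on $(0,1]$.

For the lower bound, apply Lemma 3 with $T=t_j$.

- If $m=2j+1$, take $\mathsf T_0=\{\pm T\}$, so that $\Gamma\le T^2=4V_m(d)$.
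- If $m=2j+2$, take $\mathsf T_0=\{0,\pm T\}$, so that $\Gamma\le T\,\mathbb E|Z|\le2V_m(d)$.

In both cases $\mathsf T$ has at most $m-1$ points. Choosing $\ell^2=\kappa/V_m(d)$, with a small universal $\kappa$, gives $a\ge1/2$.

For the last statement, apply Lemma 3 with $\ell=\ell^*$. Choose $T$ large and then $\mathsf T_0$ fine, both depending only on $\theta$. This gives $\ell^2a\ge\theta\gamma$ with at most $2\log^*d+|\mathsf T_0|+1$ ballots.

Conversely, suppose that $\mathbf{Eff}_m(d)\ge\theta\gamma$. Efficiency is non-decreasing in $m$, so the upper bound applies with $2j+1$ ballots, where $j=\lceil m/2\rceil$. It gives $L_j(d)\le C/\theta$, whence $\log^*d\le m/2+O(1)$. ∎

### 3.5 Optimal scaling with two and three ballots

For the two smallest values of $m$, Proposition 3 also yields the constants.

**Proposition 5.** *As $d\to\infty$:*

*(i) $\mathbf{Eff}_2(d)\sim8\pi e^{-2}/d$. Delayed Acceptance achieves this, with limiting acceptance rate $e^{-2}\approx0.135$.*

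*(ii) $\mathbf{Eff}_3(d)\sim\gamma/\log d$. The majority rule achieves this with $M=\ell^*/\sqrt d$ and $\ell=\ell^*/\sqrt{\log d}$, with limiting acceptance rate $2\Phi(-\ell^*/2)\approx0.234$.*

*Proof.* (i) By Proposition 3, it suffices to consider one-point grids $\{v_k\}$. For these,

$$
A_{\mathsf G}=\Big(1\wedge\prod_kv_k\Big)\prod_k\Big(1\wedge\frac{\rho_k}{v_k}\Big)\le\prod_k\sqrt{\rho_k}\;e^{-|\log\rho_k-\log v_k|/2},
$$

with equality when all $v_k=1$. By (8), the $k$th term has mean $e^{-\varepsilon^2/8}\mathbb Ee^{-|\varepsilon Z-\log v_k|/2}$. As a function of $\log v_k$, this is a convolution of even log-concave functions, so it is largest at $v_k=1$.

Delayed Acceptance is therefore optimal for every $\ell$, with $a=\{2\Phi(-\varepsilon/2)\}^d$. Put $z=\ell\sqrt{d/(2\pi)}$. Log-concavity of $\Phi$ gives $a\le e^{-z}$, and $a\to e^{-z}$ for fixed $z$. Hence $d\,\mathbf{Eff}_2(d)\to\max_z2\pi z^2e^{-z}$, and the maximum is at $z=2$.

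(ii) Let $\xi_1,\xi_2,\dots$ be independent, with values $e^{\pm M}$ and mean one. Then $\mathbb E\log\xi_k=-M\tanh(M/2)$. If $M\sqrt d\to\tau>0$ and $d'/d\to1$, the central limit theorem gives

$$
\mathbb E\Big[1\wedge\prod_{k\le d'}\xi_k\Big]\to2\Phi(-\tau/2).\tag{11}
$$

Put $\beta=\mathbb E(1-e^M\rho_k)_+$. By (8), also $\beta=\mathbb E(\rho_k-e^M)_+$. Writing $M=\varepsilon t$, we have

$$
(1-e^{-\varepsilon})\Phi(-t-1)\le\beta\le\varepsilon\Psi(t-\varepsilon/2).\tag{12}
$$

*Lower bound.* Under the majority rule, $\mathbb P(\hat\rho_k=0)=\beta$ and $\mathbb E\hat\rho_k=1-\beta$. Given that it is not zero, $\hat\rho_k$ therefore has the law of $\xi_k$, so

$$
a=(1-\beta)^d\,\mathbb E\Big[1\wedge\prod_{k\le d}\xi_k\Big].
$$

The stated tuning has $t=\sqrt{\log d}$, and (12) gives $d\beta\to0$. By (11), $a\to2\Phi(-\ell^*/2)$.

*Upper bound.* By Proposition 3, we may take rounding rules with grids of at most two points along which $\ell^2a\log d$ tends to $\limsup\mathbf{Eff}_3(d)\log d\ge\gamma$. Lemma 6 then shows that $a$ is bounded away from zero and that $\ell^2\log d$ is bounded. Pass to a subsequence on which $\ell^2\log d\to\tau^2\in(0,\infty)$.

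Fix $\theta\in(0,1)$ and put $M=\varepsilon\sqrt{\theta\log d}$. By (12), $\beta\ge d^{-(1+\theta)/2-o(1)}$. Call voter $k$ *narrow* if $\min\mathsf G_k>e^{-M}$ or $\max\mathsf G_k<e^M$. In the first case $\mathbb P(\hat\rho_k>0)\le1-\beta$, and in the second $\mathbb E\hat\rho_k\le1-\beta$. Both $\prod_k\mathbb P(\hat\rho_k>0)$ and $\prod_k\mathbb E\hat\rho_k$ are at least $a$. There are thus at most $2\log(1/a)/\beta=o(d)$ narrow voters.

In $a=\mathbb E[1\wedge\prod_k\hat\rho_k]$, replace $\hat\rho_k$ by $1$ for narrow voters and by $\xi_k$ for the others. The expectation cannot decrease, by Jensen's inequality and Lemma 2 respectively. By (11),

$$
\lim\ell^2a\log d\le2\tau^2\Phi(-\sqrt\theta\,\tau/2)\le\gamma/\theta.
$$

Let $\theta\to1$. ∎

**Remark 3.** Crediting Delayed Acceptance with its early rejections does not change the order in (i). With $p=2\Phi(-\varepsilon/2)$, it evaluates on average a fraction $(1-p^d)/\{d(1-p)\}\ge(1-e^{-z})/z$ of the factors. Its efficiency per full evaluation is at most $2\pi z^3/\{d(e^z-1)\}\le C/d$.

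### 3.6 Voters who share a seed

Suppose now that the kernels $p_k$ and the function $f$ may depend on a public random seed $S$, independent of $\rho$. We require (3) only after averaging over $S$. Let $\mathbf{Eff}^{\rm sh}_m(d)$ be the resulting optimum. The iterated logarithms disappear, but the gap between two and three ballots remains.

**Proposition 6.** *Uniformly in $d$, $\mathbf{Eff}^{\rm sh}_2(d)\asymp1/d$ and $\mathbf{Eff}^{\rm sh}_3(d)\asymp1$.*

*Proof. Two ballots.* Delayed Acceptance gives the lower bound. For the upper bound, let $F_{k,j}(S)$ be the acceptance probability given $S$ when $J_k$ is set to $j$ and the other factors follow Condition 1. Averaging $A\le r$ over those factors gives $\mathbb E\min_jF_{k,j}(S)\le\rho_k$ for every $\rho_k>0$. The minimum therefore vanishes almost surely.

Given $S$, acceptance thus requires one particular ballot from each voter. Let $a_k(S)$ be the probability of that ballot, and let $a(S)\le\prod_ka_k(S)$ be the acceptance probability. Conditioning on an event of probability $a_k(S)$ changes any probability by at most $1-a_k(S)\le-\log a_k(S)$.

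With $N=\#\{k:\rho_k>1\}$, it follows that

$$
\mathbb E[N\mid\text{accept}]-d\,\Phi(-\varepsilon/2)\le\mathbb E[-\log a(S)\mid\text{accept}]\le\log(1/a).
$$

The last step uses Jensen's inequality and $\mathbb E[1/a(S)\mid\text{accept}]\le1/a$.

The same bound holds for $A'$. By (3) and (8), the two rules have the same acceptance rate, and their values of $\mathbb E[N\mid\text{accept}]$ sum to $d$. Hence $\log(1/a)\ge d\{\frac12-\Phi(-\varepsilon/2)\}$. If $\varepsilon\le1$, this gives $\ell^2a\le\ell^2e^{-c\ell\sqrt d}\le C/d$. If $\varepsilon>1$, then (7) gives $\ell^2a\le C/\ell^2\le C/d$.

*Three ballots.* The upper bound is (7). For the lower bound, we let the seed decide what a voter's ballot means. Take $\ell\le1/16$ and $n=\lfloor1/(4\sqrt\varepsilon)\rfloor\ge1$. Put $v_0=1$, and for $1\le|i|\le n$ put

$$
g_i=\frac1{4i^2},\qquad v_i=1+\operatorname{sgn}(i)\frac{2\varepsilon}{g_i}\in[\tfrac12,\tfrac32].
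$$

Note that $\sum_ig_i<1$.

For a factor with value $t$, let $\bar t$ be $t$ clipped to $[1-n\varepsilon,1+n\varepsilon]$, so that $\bar t\ge3/4$. Put $\zeta=(t-1)/\varepsilon$ and $\chi=1\wedge(t/\bar t)$. Define

$$
b_i=1\wedge\big(\operatorname{sgn}(i)\zeta-|i|+1\big)_+,\qquad w_i=\tfrac12\chi g_ib_i,\qquad w_0=\chi-\sum_{i\ne0}w_i.
$$

Let $\xi$ equal $v_i$ with probability $w_i$, for $|i|\le n$, and equal $0$ otherwise. Since $\varepsilon\sum_{i\ne0}\operatorname{sgn}(i)b_i=\bar t-1$, its mean is $\chi\bar t=t\wedge\bar t\le t$.

Because $w_i\le g_i$ for $i\ne0$, three ballots suffice to report $\xi$. The seed gives each voter an independent index, equal to $i$ with probability $g_i$ and void otherwise. A voter with index $i$ *signals* with probability $w_i/g_i$, which means $\xi=v_i$. A voter who does not signal *abstains* ($\xi=1$) or *vetoes* ($\xi=0$), with probabilities proportional to $w_0$ and $1-\chi$. The move is accepted with probability $1\wedge\prod_k\xi_k$.

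For the reverse move, where the factor is $1/t$, the voter reports $1/v_i$ with probability $w'_i=v_iw_i/t$ and vetoes otherwise. These probabilities sum to at most one. They also satisfy $w'_i\le\frac32g_i/(2\bar t)\le g_i$ for $i\ne0$, so three ballots again suffice. Identity (4) holds by construction, and the proof of Proposition 1 gives (3).

Under Condition 1, $\mathbb E\zeta^4\le C$. Since $n\ge c/\sqrt\varepsilon$,

$$
1-\mathbb E\xi=\varepsilon\,\mathbb E(\zeta-n)_+\le C\varepsilon^2
$$

and

$$
\mathbb E(\xi-1)^2\le\mathbb P(|\zeta|>n)+8\varepsilon^2\sum_{i\ne0}i^2\,\mathbb P(|\zeta|>|i|-1)\le C\varepsilon^2.
$$

The inequality $\sqrt\xi\ge1+\frac12(\xi-1)-\frac12(\xi-1)^2$ now gives $\mathbb E\sqrt\xi\ge1-C\ell^2/d$. By (5), $a\ge1/4$ for a sufficiently small universal $\ell$. ∎

## 4. Relation with other methods

### 4.1 Voting and modified factorisations

Banterle et al. (2015) clip each factor to an interval $[b,1/b]$ and collect the excesses in a final factor. The majority rule also clips. It submits each excess to its own Delayed Acceptance test, which is the veto, and lets the clipped parts offset one another through the count of votes.

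Cornish et al. (2019) shrink the log-factors with control variates. Their construction can be combined with Algorithm 1, which is valid for any factorisation. Our upper bounds concern given factors and do not limit what such preprocessing can achieve. Sherlock et al. (2021) study optimal scaling for the two-stage scheme with a surrogate target, where the number of factors is fixed.

### 4.2 Voting and randomised acceptance

Nicholls et al. (2012) describe exact algorithms whose acceptance probability is randomised by an auxiliary variable and an involution. Their class includes the penalty method of Ceperley and Dewing (1999). Proposition 1 fits this framework, with involution $v\mapsto1/v$. Its particular feature is (4): the corrected ratio is $\prod_k\hat\rho_k$ itself, so the decision needs nothing beyond the ballots.

Zhang et al. (2020) prove lower bounds for exact minibatch Metropolis–Hastings. They restrict the number of factors read, whereas we allow all factors to be read and restrict their reports. Vono et al. (2022) quantise gradients in a distributed Langevin algorithm, which is approximate.

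### 4.3 Voting and quantisation

Unbiased rounding is standard in distributed optimisation (Alistarh et al., 2017; Suresh et al., 2017). A closely related interpolation of likelihood ratios is used for privacy accounting by Doroshenko et al. (2022). Mayekar and Tyagi (2019) obtain upper bounds involving $\log^*d$ for their quantiser. The duality in Lemma 5 follows the modulus-of-continuity approach of Donoho and Liu (1991).

These ideas supply tools for our proofs. The contributions here are the classification in Proposition 3 and the matching bounds over all exact rules, including rules that do not estimate the ratio at all.

The losses we find are caused by exactness. For an ordinary test of a small normal shift, reporting only signs retains the classical fraction $2/\pi$ of the information. Under detailed balance, one-bit reports retain a fraction of order $1/d$ of the efficiency.

## 5. Conclusion

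Delayed Acceptance is the best that can be done with yes-or-no votes on unrestricted factors, because exactness reserves one of the two ballots for a veto. A third ballot permits a majority decision and reduces the loss of efficiency from order $d$ to order $\log d$. Each further pair of ballots takes another logarithm. With a shared seed, the third ballot already reduces the loss to a constant.

The results of Section 2 hold for arbitrary targets and proposals. Those of Section 3 concern the expected squared jump distance under Condition 1, and the iterated logarithms reflect its Gaussian tails. We have not determined the leading constants for $m\ge4$ or with a shared seed. We also do not know whether rounding rules dominate all valid rules pointwise when $m\ge4$.

## References

Alistarh, D., Grubic, D., Li, J., Tomioka, R. and Vojnovic, M. (2017). QSGD: communication-efficient SGD via gradient quantization and encoding. *NeurIPS*.

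Banterle, M., Grazian, C., Lee, A. and Robert, C. P. (2015). Accelerating Metropolis–Hastings algorithms by Delayed Acceptance. arXiv:1503.00996.

Ceperley, D. M. (1995). Path integrals in the theory of condensed helium. *Rev. Mod. Phys.* 67, 279–355.

Ceperley, D. M. and Dewing, M. (1999). The penalty method for random walks with uncertain energies. *J. Chem. Phys.* 110, 9812–9820.

Christen, J. A. and Fox, C. (2005). Markov chain Monte Carlo using an approximation. *J. Comput. Graph. Statist.* 14, 795–810.

Cornish, R., Vanetti, P., Bouchard-Côté, A., Deligiannidis, G. and Doucet, A. (2019). Scalable Metropolis–Hastings for exact Bayesian inference with large datasets. *ICML*. arXiv:1901.09881.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

Doroshenko, V., Ghazi, B., Kamath, P., Kumar, R. and Manurangsi, P. (2022). Connect the dots: tighter discrete approximations of privacy loss distributions. *Proc. Privacy Enhancing Technologies*.

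Mayekar, P. and Tyagi, H. (2019). RATQ: a universal fixed-length quantizer for stochastic optimization. arXiv:1908.08200.

Michel, M., Kapfer, S. C. and Krauth, W. (2014). Generalized event-chain Monte Carlo: constructing rejection-free global-balance algorithms from infinitesimal steps. *J. Chem. Phys.* 140, 054116.

Nicholls, G. K., Fox, C. and Muir Watt, A. (2012). Coupled MCMC with a randomized acceptance probability. arXiv:1205.6857.

Peskun, P. H. (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika* 60, 607–612.

Roberts, G. O., Gelman, A. and Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* 7, 110–120.

Sherlock, C., Thiery, A. H. and Golightly, A. (2021). Efficiency of delayed-acceptance random walk Metropolis algorithms. *Ann. Statist.* 49, 2972–2990.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8, 171–176.

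Suresh, A. T., Yu, F. X., Kumar, S. and McMahan, H. B. (2017). Distributed mean estimation with limited communication. *ICML*.

Tierney, L. (1998). A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.* 8, 1–9.

Vono, M., Plassier, V., Durmus, A., Dieuleveut, A. and Moulines, E. (2022). QLSD: quantised Langevin stochastic dynamics for Bayesian federated learning. *AISTATS*. arXiv:2106.00797.

Zhang, R., Cooper, A. F. and De Sa, C. (2020). Asymptotically optimal exact minibatch Metropolis–Hastings. *NeurIPS*. arXiv:2006.11677.
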